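# Local adaptivity to inhomogeneous smoothness: the entropy of window shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function on $\mathbb R^d$ is observed in Gaussian white noise of known level $\varepsilon$. Around each point of the unit cube an oracle chooses a centrally symmetric convex window of diameter at most one, and fits a polynomial of fixed degree on the doubled window. We divide the quadratic risk of an estimator on the window by the risk of this fit, and average over the point.

The minimax value of this ratio is shown to be $\ln N$, up to additive and multiplicative constants depending on the dimension and the degree. Here $N$ is the number of essentially different *shapes* available to the oracle. Positions, sizes and elongation have no further effect. The same entropy describes all attainable shape-dependent prices.

For bounded functions and $d\ge2$, the price is bounded for cubes, of order $\ln\ln(1/\varepsilon)$ for axis-parallel boxes, and of order $\ln(1/\varepsilon)$ for rotated boxes and for all symmetric convex windows. One estimator attains all three orders. The law fails for $L_p$-losses with $p>2$.

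## 1. Introduction

This paper deals with spatially adaptive estimation in the model
$$dX(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad t\in\mathbb R^d .$$

Lepskii and Spokoiny (1994) proposed to divide the error of an estimator at each point by the rate which the function permits near that point, and only then to integrate. For $d=1$ they showed that this risk stays bounded if smoothness is measured on intervals of one common length, the resolution level, which is at least of the order of the largest bandwidth. Behind their result stands a more general question. If every point may have its own neighbourhood, what does it cost, at a typical point, not to know these neighbourhoods?

At a prescribed point the cost is a logarithm (Lepskii, 1990; Brown and Low, 1996). Cai and Low (2005) found the cost on a prescribed shrinking interval. Logarithms enter the spatial oracle inequalities of Donoho and Johnstone (1994), Lepski, Mammen and Spokoiny (1997) and Goldenshluger and Nemirovski (1997). They also enter the locally normalized sup-norm bound of Gach, Nickl and Spokoiny (2013).

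In several dimensions a neighbourhood has a shape as well as a size. Kerkyacharian, Lepski and Picard (2001) and Lepski (2015) select varying anisotropic bandwidths and study the global $L_p$-risk. Serdyukova (2026) shows that an unknown orientation costs a logarithm at a fixed point. Closest to our upper bound is the work of Chatterjee and Goswami (2022), whose estimator satisfies an oracle inequality on all axis-parallel boxes of a lattice at once, up to a power of the logarithm of the sample size. To our knowledge, the exact order of the spatially averaged cost was not known for these families of windows.

We determine it for every family of symmetric convex windows obtained from a set of shapes by translations and dilations. The loss is quadratic and is measured on the window, and the bias is measured in $L_2$ on the doubled window. No smoothness class and no resolution parameter are involved. The answer is the metric entropy of the set of shapes. Thus infinitely many scales cost only a constant, while the logarithmically many aspect ratios of axis-parallel boxes cost an iterated logarithm.

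The two-point argument of the pointwise theory does not give the lower bound, since its alternative occupies a negligible part of the domain. We use instead a random union of windows of many shapes, which fills a fixed fraction of the cube and from which a much larger window can be erased without being noticed. For the upper bound a union bound over scales is not affordable. We use exponential weights with a prior whose total mass over all scales is controlled by a packing inequality.

Several tools are borrowed. The second moment method is that of Ingster and Suslina (2003). The pilot estimators are dyadic trees as in Donoho (1997), grown with level-wise tests in the spirit of Spokoiny (1996) and Dümbgen and Spokoiny (2001). Sample splitting follows Nemirovski (2000). Gaussian integration by parts for exponential weights is due to Leung and Barron (2006); see also Dalalyan and Tsybakov (2008). Letting each estimator act only on its own set goes back to the specialists of Freund et al. (1997), and the overwriting of one estimator by another resembles the decision lists of Tosh and Hsu (2022).

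Section 2 contains the definitions, the results and the estimator. The proofs are in Section 3, and Section 4 lists what remains open.

## 2. Definitions and main results

Throughout, $D=[0,1]^d$, $|A|$ is the volume of $A$, and $\|g\|_A^2=\int_Ag^2$. We fix a degree $k\ge0$ and write $\mathcal P_k$ for the polynomials of degree at most $k$. The constants $C,c>0$ depend only on $d$ and $k$ and may change from line to line.

### 2.1. Windows and local smoothness characteristics

**Definition 1.** A *shape* is an open convex set $S=-S$ of volume one. Put
$$\Delta(S,S')=\min\{r:\ S\subset rS',\ S'\subset rS\},$$
so that $\ln\Delta$ is a metric. The *eccentricity* $\kappa(S)$ is the value of $\Delta$ between $S$ and the cube $(-\frac12,\frac12)^d$. For a set $\mathcal S$ of shapes, $N(\mathcal S)$ is the largest number of its elements with pairwise $\Delta>2$.

**Definition 2.** A *window* of shape $S$ is a set $B=z+hS$ of diameter at most one. Its double is $2B=z+2hS$, and the *bias* of $f$ at $B$ is
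$$b_f(B)=\inf_{u\in\mathcal P_k}\|f-u\|^2_{2B}.$$

**Example 1.** Cubes have one shape. So do Euclidean balls.

**Example 2.** For axis-parallel boxes, $\Delta$ is the largest ratio of corresponding sides. Those with $\kappa\le\bar\kappa$ therefore have $N\asymp(1+\ln\bar\kappa)^{d-1}$.

**Example 3.** Let $d\ge2$. Rotate the box with sides $\bar\kappa,1/\bar\kappa,1,\dots,1$ in the plane of its first two sides, by the multiples of $8\bar\kappa^{-2}$ lying in $[0,1]$. This gives $N\ge c\bar\kappa^2$ with eccentricities at most $2\bar\kappa$.

**Lemma 1.** *For all shapes $S,S'$:*

1. *there is a parallelepiped shape $P$ with $\Delta(S,P)\le d$;*
2. *$|S\cap(z+S')|\le d/\Delta(S,S')$ for every $z$;*
3. *$N(\{S'':\Delta(S'',S)\le r\})\le Cr^{2d^2}$ for $r\ge1$.*

*Proof.* (1) Take $d$ points of $\bar S$ with maximal determinant as a basis. Then $S$ lies between the open unit balls of $\ell_1$ and $\ell_\infty$. Rescale the second ball to volume one.

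(2) Exchanging the shapes if necessary, take $y\in\bar S$ with $y/\Delta\in\partial S'$. Let $F$ be the projection of $S$ on $y^\perp$. The Steiner symmetral of $S$ contains the double cone over $F$ with apexes $\pm y$, so $2|y|\,\mathrm{vol}_{d-1}F\le d$. Every chord of $z+S'$ parallel to $y$ has length at most $2|y|/\Delta$. Integrate over $F$.

(3) After a linear map, $\kappa(S)\le d$. By (1), each $S''$ is within $\Delta\le d$ of the image of the cube under a matrix $A$ with $\|A\|,\|A^{-1}\|\le d^2r$ in the $\ell_\infty$ operator norm. Divide these matrices into $Cr^{2d^2}$ groups of diameter at most $1/(d^2r)$. Within a group $\|A^{-1}A'\|\le2$, so the corresponding $S''$ are within $\Delta\le2d$ of one parallelepiped. Such a ball of shapes is linearly equivalent to $\{\kappa\le2d\}$, which is compact by Blaschke's selection theorem. □

### 2.2. Statistical model and estimation problem

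We observe $X(\phi)=(f,\phi)+\varepsilon W(\phi)$ for $\phi\in L_2(\mathbb R^d)$. Here $W$ is standard white noise, $\varepsilon>0$ is known, and $f\in L_2(\mathbb R^d)$ is arbitrary. The risk of an estimator $\tilde f$ on a window is
$$R_f(B)=\mathbf E_f\|\tilde f-f\|_B^2 .$$
The least squares polynomial on $2B$ has risk exactly $b_f(B)+\varepsilon^2\dim\mathcal P_k$ on $2B$. This is our benchmark. We allow its variance term to be inflated by a factor depending on the shape.

**Definition 3.** A *price* is a function $\ell$ on shapes with values in $[1,\infty]$, not identically infinite. We write $\ell(B)$ for the price of the shape of $B$. Put
$$\mathcal R_\varepsilon(\tilde f,\ell)=\sup_{f}\int_D\ \sup_{B\ni t,\ \ell(B)<\infty}\ \frac{R_f(B)}{b_f(B)+\varepsilon^2\ell(B)}\,dt ,$$
$$H(\ell)=\sup_{x\ge1}\frac{\ln_+N(\{\ell\le x\})}{x}.$$

The integrand is lower semicontinuous, because windows are open. The basic case is the price $\ell_{\mathcal S}$, equal to $1$ on a set $\mathcal S$ and to $\infty$ elsewhere. Then $H=\ln N(\mathcal S)$.

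**Remark.** Let $B_i\subset D$ be disjoint windows with shapes in $\mathcal S$. Suppose that $f$ is within $\psi_i=\varepsilon|B_i|^{-1/2}$ of a polynomial from $\mathcal P_k$ on $2B_i$. Then
$$\mathbf E_f\sum_i\int_{B_i}\frac{|\tilde f-f|^2}{\psi_i^2}\le C\,\mathcal R_\varepsilon(\tilde f,\ell_{\mathcal S}).$$
For $d=1$ and Hölder smoothness $\beta_i\le k+1$ on $2B_i$, the usual balance gives $\psi_i\asymp\varepsilon^{2\beta_i/(2\beta_i+1)}$. The left side is then a risk of the type of Lepskii and Spokoiny (1994), in which each place is resolved at its own bandwidth.

### 2.3. Main results

We begin with the lower bound. For a set $\mathcal S$ of shapes and an estimator $\tilde f$, put
$$\rho_f(t)=\sup\{\varepsilon^{-2}R_f(B):\ t\in B\subset D,\ B\text{ has shape in }\mathcal S,\ b_f(B)\le\varepsilon^2\},$$
with $\sup\emptyset=0$. On these windows the benchmark is of order $\varepsilon^2$.

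**Theorem 1.** *There is $N_0=N_0(d)$ with the following property. Let $\mathcal S$ consist of $N\ge N_0$ shapes with pairwise $\Delta>2$ and eccentricities at most $\bar\kappa$. For every $\varepsilon$ and every estimator there is a function $f$ with $\|f\|_\infty\le C\varepsilon\bar\kappa^d$ such that*
$$\text{either}\quad\int_D\rho_f\ge N^c\qquad\text{or}\quad\big|\{t\in D:\rho_f(t)\ge c\ln N\}\big|\ge c .$$

Thus an estimator which avoids a polynomial loss on average must lose $\ln N$ on a fixed fraction of the cube.

**Theorem 2.** *Let $H(\ell)<\infty$. There is an estimator $\hat f$, depending on $\varepsilon$, $k$ and $\ell$, with the following property. For every $f\in L_2(\mathbb R^d)$ and $x\ge1$ there is a non-random set $\Omega$ with $|\Omega|\le e^{-x}$ such that every window $B$ meeting $D\setminus\Omega$ satisfies*
$$\mathbf E_f\|\hat f-f\|^2_B\le C\Big[b_f(B)+\varepsilon^2\big((1+H(\ell))\,\ell(B)+x\big)\Big].$$

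The choice $x=1+\ln(1/|B|)$ gives a bound for every individual window $B\subset D$, with the familiar logarithm of the inverse volume. The theorem shows that this logarithm is confined to exponentially small sets.

Together the two theorems give the main result of the paper.

**Corollary 1.** *For every price $\ell$ and every $\varepsilon>0$,*
$$c\,(1+H(\ell))\le1+\inf_{\tilde f}\mathcal R_\varepsilon(\tilde f,\ell)\le C\,(1+H(\ell)).$$
*In particular, a price is attainable with finite risk if and only if $H(\ell)<\infty$, and a set $\mathcal S$ of shapes costs $\ln N(\mathcal S)$ up to additive and multiplicative constants.*

**Corollary 2.** *Let $d\ge2$, let $\varepsilon$ be small enough, and restrict the supremum in Definition 3 to $\|f\|_\infty\le1$. Then $\inf_{\tilde f}\mathcal R_\varepsilon(\tilde f,\ell_{\mathcal S})$ is*

- *bounded, for cubes;*
- *of exact order $\ln\ln(1/\varepsilon)$, for all axis-parallel boxes;*
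- *of exact order $\ln(1/\varepsilon)$, for all rotated boxes and for all shapes.*

*A single estimator attains all these upper bounds.*

The last result explains the choice of the quadratic loss. For larger exponents two shapes can already be arbitrarily expensive.

**Theorem 3.** *Let $2<p<\infty$ and let $S_1,S_2$ be shapes. For every $\varepsilon$ and every estimator there is a bounded $f\in L_2(\mathbb R^d)$ with*
$$\int_D\sup_B\frac{|B|^{-1}\,\mathbf E_f\int_B|\tilde f-f|^p}{(\varepsilon|B|^{-1/2})^p}\,dt\ge c(p,d)\,\Delta(S_1,S_2)^{p/2-1}.$$
*The supremum is over the windows $B\ni t$ of shape $S_1$ or $S_2$ such that $f$ is constant on $2B$.*

### 2.4. Construction of the locally adaptive estimator

Let $W'$ be an independent white noise. The observations $X\pm\varepsilon W'$ are independent and have noise level $\sqrt2\,\varepsilon$. After rescaling we thus have two independent observations $X_1,X_2$ with noise level one. At the end the estimator is restricted to $[-1,2]^d$ and averaged over $W'$, which does not increase any $R_f(B)$.

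**Forests.** Write $H=H(\ell)$. For each integer $i\ge1$ take a maximal subset of $\{\ell\le i\}$ with pairwise $\Delta>2$. It has at most $e^{Hi}$ elements. Give each of them the length $(H+1)i$, and replace it by a parallelepiped according to Lemma 1. We obtain a countable family $(P_s,L_s)$ with $\sum_se^{-L_s}\le1$. Every shape $S$ of finite price has an index $s$ with
$$\Delta(S,P_s)\le2d,\qquad L_s\le2(H+1)\ell(S).\tag{2.1}$$

Tile $\mathbb R^d$ by half-open translates of the multiple of $P_s$ of diameter one. The tiles meeting $[-1,2]^d$ are the *roots*; their total volume is at most $5^d$. Repeated splitting into $2^d$ congruent children gives a forest $\mathcal T_s$ of *cells*, with levels $\mathcal T_{s,j}$, $j\ge0$. A cell of level $j$ has volume $V_{s,j}\le2^{-j}$. We write $\mathcal D_m(I)$ for the set of the $n_m=2^{dm}$ descendants of $I$ at depth $m\ge0$.

**Pilot estimators.** For a cell $J$, consider the functions on $J$ which belong to $\mathcal P_k$ on each child and are orthogonal to $\mathcal P_k$ on $J$. They form a space of dimension $r=(2^d-1)\dim\mathcal P_k$. Let $y_J$ and $\theta_J$ be the projections of $X_1$ and $f$ on this space. Within a forest, the $y_J-\theta_J$ are independent standard Gaussian vectors.

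Fix a large constant $K\ge8$. A cell $I$ is *rejected at depth $m$* if
$$\max_{J\in\mathcal D_m(I)}\|y_J\|^2>K(m+1)\qquad\text{or}\qquad\sum_{J\in\mathcal D_m(I)}(\|y_J\|^2-r)>K(m+1)\sqrt{n_m}.$$
It is *rejected* if this happens for some $m$. Starting from the roots, split every rejected cell. The cells at which the splitting stops are the *leaves*. On each leaf, let $f_s$ be the least squares polynomial computed from $X_1$. Outside the roots put $f_s=0$.

**Aggregation.** For a function $g$ and a cell $I\in\mathcal T_s$ put
$$w_{s,I}(g)=\|g-f_s\|_I^{-2}\ \text{ if }\|g-f_s\|_I\ge1,\qquad w_{s,I}(g)=0\ \text{ otherwise}.$$
A *move* from $g$ is a quadruple $(s,j,x,A)$, where $j\ge0$ and $x\ge1$ are integers and $A$ is a set of cells $I\in\mathcal T_{s,j}$ with $w_{s,I}(g)>0$. The move replaces $g$ by $f_s$ on the cells of $A$. Its weight is
$$e^{-L_s}\,2^{-j-x-2}\,\exp\Big(-e^{-x}\sum_{I\in\mathcal T_{s,j}}w_{s,I}(g)\Big)\prod_{I\in A}e^{-x}w_{s,I}(g).\tag{2.2}$$
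Since $\prod(1+a_I)\le\exp\sum a_I$, the moves from any $g$ have total weight at most $1/2$.

A *history* $\omega$ is a finite sequence of moves starting from $g_\emptyset=0$. Let $g_\omega$ be its result and $\pi(\omega)$ the product of its weights, so that $\sum\pi(\omega)\le2$. With $\tau=1/32$, define the probability weights $\hat\pi$ and the estimator by
$$\hat\pi(\omega)\propto\pi(\omega)\exp\big\{\tau\,(2X_2(g_\omega)-\|g_\omega\|^2)\big\},\qquad\hat f=\sum_\omega\hat\pi(\omega)\,g_\omega .$$

## 3. Proofs of the theorems

### 3.1. Proof of Theorem 1

By homogeneity take $\varepsilon=1$. Put $n=\lfloor cN^{1/(6d^2+1)}\rfloor$, which is large if $N_0$ is. By Lemma 1(3), a greedy choice gives $S_1,\dots,S_n\in\mathcal S$ with pairwise $\Delta>d^3n^3$. Let $P_1,\dots,P_n$ be their parallelepipeds. By Lemma 1(2), translates of two different $P_i$ overlap in volume at most $n^{-3}$. Put
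$$M=n^{1/2},\qquad\lambda^2=\tfrac1{10}\ln n,\qquad\gamma_0=(2d)^{-d},\qquad\gamma=\tfrac18\gamma_0^24^{-d}.$$

**The tilings.** For $1\le i\le n$, let $\mathcal G_i$ be a lattice tiling by translates of $2dhP_i$. These *small cells* have volume $v=(2dh)^d$. Each $I\in\mathcal G_i$ has a concentric window $B_I$, a translate of $hS_i$, with $2B_I\subset I$ and $|B_I|=\gamma_0v$.

Let $\mathcal G_0$ be a translate of $M^{1/d}\mathcal G_1$. Its *large cells* $Q$ have concentric windows $B_Q$ of shape $S_1$, with $2B_Q\subset Q$ and $|B_Q|=\gamma_0Mv$. Take $h=c\bar\kappa^{-1}M^{-1/d}$, so that all cells have diameter at most $1/8$.

Let $F_i$ be the union of the windows of $\mathcal G_i$, and let $D'=[\frac14,\frac34]^d$. Cells meeting $D'$ lie in $D$, and cells meeting $[\frac38,\frac58]^d$ lie in $D'$. Hence $|F_i\cap D'|\ge\gamma_04^{-d}$. Averaging over the translates of $\mathcal G_0$, we can choose one with
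$$\frac1n\sum_{i=1}^n|F_0\cap F_i\cap D'|\ge8\gamma.\tag{3.1}$$

**The prior.** Independently of each other, make every small cell *active* ($\xi_I=1$) with probability $\gamma/n$, and make every large cell *erased* ($e_Q=1$) with probability $\eta=\gamma/\lambda^2$. Let $Q(t)$ be the large cell containing $t$. Let $Y(t)$ be the indicator that no active cell contains $t$. Its mean is $q=(1-\gamma/n)^n\ge1/2$. Put
$$f(t)=a\,1_D(t)\,(1-e_{Q(t)})\,(Y(t)-q),\qquad a=\lambda/\sqrt v .$$
This function takes finitely many forms. Since $n^3\le\bar\kappa^2$, we have $\|f\|_\infty\le a\le C\bar\kappa^d$. Below, $\mathbf P$ and $\mathbf E$ refer to the joint law of $f$ and $X$.

**Step 1: the data say little about $f(t)$.** Fix $t\in D$. Condition on the whole pattern $e$ and on the marks of all small cells other than the $n$ cells $I_1,\dots,I_n$ containing $t$. Let $A=\{i:\xi_{I_i}=1\}$, and write $f_A$ for the resulting function. Then $f_A-f_\emptyset$ is bounded by $a$ and is supported by $\bigcup_{i\in A}I_i$. Therefore
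$$(f_A-f_\emptyset,\ f_{A'}-f_\emptyset)\le\lambda^2\,\#(A\cap A')+\lambda^2/n .$$
Let $Z$ be the density of the conditional law of $X$ with respect to its law under $f_\emptyset$. With $A,A'$ independent copies,
$$\mathbf E_{f_\emptyset}Z^2=\mathbf E\exp(f_A-f_\emptyset,\ f_{A'}-f_\emptyset)\le e^{\lambda^2/n}\big(1+n^{-2}e^{\lambda^2}\big)^n\le1+Cn^{-9/10}.$$
The posterior mean of $Y(t)$ is $q/Z$, and $Z\ge q$. Its mean square deviation from $q$ is thus
$$q^2\,\mathbf E_{f_\emptyset}\frac{(Z-1)^2}{Z}\le Cn^{-9/10}.$$
By Jensen's inequality we may forget the revealed marks $\xi$. For every pattern $e$ we obtain
$$\mathbf E\Big[\big(\mathbf E[f(t)\mid X,e]\big)^2\ \Big|\ e\Big]\le Ca^2n^{-9/10}.\tag{3.2}$$

**Step 2: erasing a large cell is not noticed.** Fix $Q\subset D$ and all $e_{Q'}$ with $Q'\ne Q$. Let $\mathbf P^0$ and $\mathbf P^1$ be the laws of $X$ for $e_Q=0$ and $e_Q=1$. The data outside $Q$ have the same law in both cases, and we condition on them.

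Under $\mathbf P^1$ the data on $Q$ are pure noise. Under $\mathbf P^0$ they have a density $\Lambda$ with respect to pure noise, namely the conditional average of $\exp\{X(f1_Q)-\frac12\|f\|_Q^2\}$ over $f$. It depends on finitely many Gaussian coordinates, and $\nabla\ln\Lambda=\mathbf E^0[f1_Q\mid X]$.

The logarithmic Sobolev inequality of Gross (1975) states that
$$\int\Lambda\ln\Lambda\le\frac12\int\|\nabla\ln\Lambda\|^2\Lambda$$
for every smooth positive density $\Lambda$ with respect to a standard Gaussian measure. Together with (3.2) it gives
$$\mathrm{KL}(\mathbf P^0,\mathbf P^1)\le Ca^2n^{-9/10}|Q|=C\lambda^2n^{-2/5}.$$
Apply Pinsker's inequality and average over the other $e_{Q'}$. For every event $G$ determined by $X$,
$$\mathbf P(G\mid e_Q=0)\le\mathbf P(G\mid e_Q=1)+C\lambda n^{-1/5}.\tag{3.3}$$

**Step 3: the estimator stays near zero.** If $\int_D\rho_f>n^{1/4}$ for some $f$ in the support of the prior, the first alternative of the theorem holds. Assume the contrary, and put $G_t=\{|\tilde f(t)|>a/4\}$.

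If $Q\subset D$ is erased, then $f=0$ on $2B_Q$. At every point of $B_Q$ we then have
$$\rho_f\ge R_f(B_Q)\ge\frac{a^2}{16}\int_{B_Q}\mathbf P_f(G_t)\,dt .$$
Integrate over the disjoint windows $B_Q$ and average over the prior. Since $\eta a^2|B_Q|=\gamma\gamma_0M$, this gives
$$\int_{F_0\cap D'}\mathbf P(G_t\mid e_{Q(t)}=1)\,dt\le Cn^{1/4}/M=Cn^{-1/4}.$$
By (3.3), the same integral with the condition $e_{Q(t)}=0$ is at most $C\lambda n^{-1/5}$.

Changing one mark $\xi_I$ changes $f$ by at most $\lambda$ in $L_2$. The corresponding likelihood ratio has second moment at most $e^{\lambda^2}$. The Cauchy–Schwarz and Jensen inequalities, with $\mathbf P(\xi_I=0)\ge\frac12$, give
$$\mathbf P(G_t\mid\xi_I=1,\ e_{Q(t)}=0)\le e^{\lambda^2/2}\,\big(2\,\mathbf P(G_t\mid e_{Q(t)}=0)\big)^{1/2}.$$
Let $I_i(t)$ be the cell of $\mathcal G_i$ containing $t$. Uniformly in $i$, as $n\to\infty$,
$$\int_{F_0\cap D'}\mathbf P\big(G_t\mid\xi_{I_i(t)}=1,\ e_{Q(t)}=0\big)\,dt\le Cn^{1/20}\lambda^{1/2}n^{-1/10}\to0 .\tag{3.4}$$

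**Step 4: the active windows are missed.** For a small cell $I\subset D$ put
$$u_I=|B_I|^{-1}\int_{B_I}\mathbf P_f\big(|\tilde f(t)-f(t)|\ge a/4\big)\,dt\in[0,1].$$
Then $R_f(B_I)\ge\gamma_0\lambda^2u_I/16$. On an active cell, $f=-aq\le-a/2$ outside the erased cells. Hence (3.1) and (3.4) imply, for large $n$,
$$\mathbf E\sum_{I\subset D}\xi_I|B_I|u_I\ge\gamma(1-\eta)\big(8\gamma-o(1)\big)\ge7\gamma^2 .$$

We have $\mathbf E\sum_{I\subset D}\xi_I|B_I|\le\gamma$. So the cells with $u_I<\gamma$ contribute at most $\gamma^2$ to the preceding sum.

For an active $I$, the bias $b_f(B_I)$ is at most $a^2$ times the erased volume of $I$. This bound has mean $a^2v\eta=\gamma$ and is independent of $\xi_I$. By Markov's inequality, the cells with $b_f(B_I)>1$ also contribute at most $\gamma^2$.

The windows of the remaining active cells thus have expected total volume at least $5\gamma^2$. The expected sum of the volumes of their pairwise intersections is at most $\binom n2(\gamma/n)^2\le\gamma^2$. By Bonferroni's inequality, their union has volume at least $4\gamma^2$ for some $f$. On this union
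$$\rho_f\ge\gamma\gamma_0\lambda^2/16\ge c\ln N,$$
which is the second alternative. □

### 3.2. Proof of Theorem 2

The noise level is now one. For a cell $I$, let $\Pi_If$ be the projection of $f$ on $\mathcal P_k$ in $L_2(I)$, and put
$$b(I)=\|f-\Pi_If\|_I^2=\sum_{J\subseteq I}\|\theta_J\|^2 .$$
We study first a single pilot estimator and then the aggregation.

**Lemma 2.** *Let $K$ be large enough. For every $s$, $f$ and integer $x\ge1$ there are numbers $r_Q\ge0$, $Q\in\mathcal T_s$, such that*
$$\mathbf E\|f_s-f\|_Q^2\le C\,(b(Q)+x)+r_Q,\qquad\sum_{Q\in\mathcal T_s}|Q|\,r_Q\le Ce^{-x}.$$

*Proof.* Let $\theta^*_m(I)$ and $\Theta_m(I)$ be the maximum and the sum of $\|\theta_J\|^2$ over $J\in\mathcal D_m(I)$. We use two standard facts. A standard Gaussian $z\in\mathbb R^r$ satisfies $\mathbf P(\|z\|^2\ge y)\le2^{r/2}e^{-y/4}$. For $|u|\le1/4$,
$$\mathbf E\exp\Big\{u\sum_{J\in\mathcal D_m(I)}(\|y_J\|^2-r)\Big\}\le\exp\Big\{\frac{u\,\Theta_m(I)}{1-2u}+2u^2rn_m\Big\}.\tag{3.5}$$
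Let $\zeta_I$ be the noise part of the least squares polynomial on $I$. Then $\|\zeta_I\|^2$ is $\chi^2$ with $\dim\mathcal P_k$ degrees of freedom.

*(a) Superfluous splits.* Call $I$ *rough* if $\theta_m^*(I)>m+1$ or $\Theta_m(I)>\sqrt{n_m}$ for some $m$. Through the first condition, a cell $J$ makes at most $\|\theta_J\|^2$ cells rough. For fixed $m$, the second condition holds for at most $b(Q)/\sqrt{n_m}$ cells $I\subseteq Q$, because the sets $\mathcal D_m(I)$ are disjoint. Hence $Q$ contains at most $Cb(Q)$ rough cells.

Put $\alpha=\frac12\,4^{-d-1}$. A cell which is not rough is rejected at depth $m$ with probability at most
$$n_m2^{r/2}e^{-(\sqrt K-1)^2(m+1)/4}+e^{1/2+r/8-K(m+1)/4}\le\alpha^{m+1},$$
if $K$ is large. Here (3.5) was used with $u=1/(4\sqrt{n_m})$.

We claim that a chain of $l$ non-rough cells, each a child of the preceding one, is rejected entirely with probability at most $(2\alpha)^l$. For $l\le0$ this bound is trivial. Rejection of the top cell at depth $m$ involves only the level $m$ steps below it. It is therefore independent of the tests of the last $l-m-1$ cells of the chain. By induction the probability is at most
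$$\sum_{m\ge0}\alpha^{m+1}(2\alpha)^{l-m-1}=(2\alpha)^l .$$

Say that $I\subseteq Q$ is *reached* if all cells $J$ with $I\subsetneq J\subseteq Q$ are rejected. Go up from $I$ within $Q$ as long as the next ancestor is not rough. After $l\ge0$ steps we stop at $Q$ or at a child of a rough cell in $Q$. There are at most $C(1+b(Q))$ such stopping cells. Each has $2^{dl}$ descendants at depth $l$, and $\mathbf P(I\text{ is reached})\le4^{-(d+1)l}$. By the Cauchy–Schwarz inequality,
$$\mathbf E\sum_{I\text{ reached}}(1+\|\zeta_I\|^2)\le C(1+b(Q))\sum_{l\ge0}2^{dl}2^{-(d+1)l}\le C(1+b(Q)).\tag{3.6}$$
Applied to the roots, this shows that the splitting stops almost surely.

If no strict ancestor of $Q$ is a leaf, then $Q$ is a union of leaves, and all of them are reached. In that case
$$\|f_s-f\|_Q^2\le b(Q)+\sum_{I\text{ reached}}\|\zeta_I\|^2 .$$
So this event contributes at most $C(1+b(Q))$ to the risk.

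*(b) Missed splits.* Write $Q^{(i)}$ for the $i$-th ancestor of $Q$. If $Q^{(m)}$ is a leaf and $m\ge1$, then on $Q$
$$f_s-f=\zeta_{Q^{(m)}}-\sum_{i=1}^m\theta_{Q^{(i)}}+(\Pi_Qf-f).$$
All norms on $\mathcal P_k$ are equivalent, and $\mathcal P_k$ is affinely invariant. Hence
$$\|\theta_{Q^{(i)}}\|_Q^2\le C2^{-i}\|\theta_{Q^{(i)}}\|^2,\qquad\|\zeta_{Q^{(m)}}\|_Q^2\le C2^{-m}\|\zeta_{Q^{(m)}}\|^2 .$$
Together with (a) and the Cauchy–Schwarz inequality, this gives
$$\mathbf E\|f_s-f\|_Q^2\le C(1+b(Q))+C\sum_{i\ge1}2^{-i/2}v_{Q^{(i)}},\tag{3.7}$$
where
$$v_J=\sum_{m\ge0}\|\theta_J\|^2\,\mathbf P(J^{(m)}\text{ is a leaf}).$$
These sums run over the existing ancestors, and $J^{(0)}=J$.

Call a pair $(I,m)$ *evident* if $\theta^*_m(I)>4K(m+1)$ or $\Theta_m(I)>4K(m+1)\sqrt{n_m}$. In the first case, $I$ escapes rejection with probability at most $2^{r/2}e^{-\theta_m^*(I)/16}$. In the second case, (3.5) with $u=-1/(4\sqrt{n_m})$ bounds this probability by
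$$\exp\{r/8+K(m+1)/4-2K(m+1)/3\}\le Ce^{-m}.$$
For every evident pair, therefore,
$$\theta^*_m(I)\,\mathbf P(I\text{ is a leaf})\le C(m+1)e^{-m}.$$

We split $v_J$ into three parts. The terms with $(J^{(m)},m)$ evident sum to at most $C$. The other terms with $m\le4x$ sum to at most $4K(4x+1)$, since the events involved are disjoint. Denote the sum of the remaining terms by $v_J'$. Leaves are disjoint, so $\sum_I|I|\,\mathbf P(I\text{ is a leaf})\le5^d$. Hence
$$\sum_J|J|\,v'_J\le\sum_{m>4x}\sum_I\mathbf P(I\text{ is a leaf})\,\frac{|I|}{n_m}\,4K(m+1)\sqrt{n_m}\le C\sum_{m>4x}(m+1)2^{-m/2}\le Ce^{-x}.$$

By (3.7) we may take $r_Q=C\sum_{i\ge1}2^{-i/2}v'_{Q^{(i)}}$. Indeed, for fixed $i$ the cells $Q$ with $Q^{(i)}=J$ partition $J$, so $\sum|Q|r_Q\le C\sum|J|v_J'$. □

In the next lemma $X_1$ is fixed, and expectations are over $X_2$.

**Lemma 3.** *There are numbers $\Gamma_{s,j}\ge0$, with $\sum_jV_{s,j}\Gamma_{s,j}\le C$ for every $s$, such that for all $s,j$, all integers $x\ge1$ and all non-empty $U\subset\mathcal T_{s,j}$,*
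$$\sum_{I\in U}\mathbf E\|\hat f-f\|_I^2\le C\sum_{I\in U}\big(\|f_s-f\|_I^2+x\big)+C\big(L_s+j+e^{-x}\Gamma_{s,j}\big).$$

*Proof.* Write $\langle\cdot\rangle$ for the average over $\omega$ under $\hat\pi$, and $W$ for the noise of $X_2$.

*Integrability.* The weights $\hat\pi(\omega)$ are proportional to
$$q_\omega=\pi(\omega)\exp\{2\tau W(g_\omega-f)-\tau\|g_\omega-f\|^2\}.$$
We have $(\mathbf Eq_\omega^4)^{1/4}=\pi(\omega)\exp\{-\frac34\tau\|g_\omega-f\|^2\}$, and $1/q_\emptyset$ has all moments. Hence
$$\sum_\omega\big(\mathbf E(q_\omega/q_\emptyset)^2\big)^{1/2}(1+\|g_\omega\|)^m<\infty\quad\text{for every }m .$$
Since $\hat\pi(\omega)\le q_\omega/q_\emptyset$, the estimator is well defined and all averages below are integrable. Gaussian integration by parts gives
$$\mathbf E\,\hat\pi(\omega)W(\phi)=2\tau\,\mathbf E\,\hat\pi(\omega)\,(\phi,\ g_\omega-\hat f).\tag{3.8}$$
This is elementary for a finite set of histories containing $\emptyset$, and extends by dominated convergence.

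*The packing inequality.* Fix $g$, $s$ and $i\ge0$. Consider the cells of $\mathcal T_s$ with $2^i\le\|g-f_s\|_I^2<2^{i+1}$. None of them contains two disjoint ones. Those lying in a maximal one therefore form a chain, and the total volume of all of them is at most $2\cdot5^d$. Summing over $i$,
$$\sum_{I\in\mathcal T_s}|I|\,w_{s,I}(g)\le4\cdot5^d .$$
So we may take $\Gamma_{s,j}=\mathbf E\big\langle\sum_{I\in\mathcal T_{s,j}}w_{s,I}(g_\omega)\big\rangle$.

*One more move.* Let $\bar U$ be the union of the cells of $U$, and put $G=\mathbf E\langle\|g_\omega-f_s\|^2_{\bar U}\rangle$. Define
$$A(\omega)=\{I\in U:\ \|g_\omega-f_s\|_I\ge1\}.$$
Let $\omega^+$ be $\omega$ followed by the move $(s,j,x,A(\omega))$. The function $\delta_\omega=g_\omega-g_{\omega^+}$ equals $g_\omega-f_s$ on the cells of $A(\omega)$ and vanishes elsewhere. Hence
$$G-\#U\le\mathbf E\langle\|\delta_\omega\|^2\rangle\le G .\tag{3.9}$$

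The map $\omega\mapsto\omega^+$ is injective, so $\sum_\omega\hat\pi(\omega^+)\le1$. By Jensen's inequality, $\langle\ln(\hat\pi(\omega)/\hat\pi(\omega^+))\rangle\ge0$. Written out, this says
$$\tau\big\langle\|\delta_\omega\|^2\big\rangle\le\Big\langle\ln\frac{\pi(\omega)}{\pi(\omega^+)}\Big\rangle+2\tau\big\langle(\delta_\omega,\ f-f_s)\big\rangle+2\tau\big\langle W(\delta_\omega)\big\rangle .\tag{3.10}$$
We bound the expectations of the three terms on the right.

By (2.2) and the inequality $\ln y\le\tau y/4+C$, the first is at most
$$L_s+j+Cx\,\#U+\tau G/4+e^{-x}\Gamma_{s,j}.$$
The second is at most $\tau G/4+4\tau\|f_s-f\|^2_{\bar U}$.

For the third, note that
$$(\delta_\omega,\ g_\omega-\hat f)=\|\delta_\omega\|^2+(\delta_\omega,\ f_s-\hat f)\le\tfrac32\|\delta_\omega\|^2+\tfrac12\|\hat f-f_s\|_{\bar U}^2 .$$
By convexity $\mathbf E\|\hat f-f_s\|_{\bar U}^2\le G$. So (3.8) gives $\mathbf E\langle W(\delta_\omega)\rangle\le4\tau G=G/8$, and the third term is at most $\tau G/4$.

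Now (3.9) and (3.10) yield
$$\tau G/4\le L_s+j+Cx\,\#U+4\tau\|f_s-f\|_{\bar U}^2+e^{-x}\Gamma_{s,j}.$$
It remains to use $\mathbf E\|\hat f-f\|^2_{\bar U}\le2G+2\|f_s-f\|^2_{\bar U}$. □

**Exceptional cells.** From now on expectations are over both observations, and $\Gamma_{s,j}$ is replaced by its mean. Put $R(I)=\mathbf E\|\hat f-f\|_I^2$. Fix $s$ and an integer $x\ge L_s$. By Lemmas 2 and 3 there is a constant $C_1$ such that every non-random, non-empty $U\subset\mathcal T_{s,j}$ satisfies
$$\sum_{I\in U}R(I)\le C_1\sum_{I\in U}\big(b(I)+x+r_I\big)+C_1\big(x+j+e^{-x}\Gamma_{s,j}\big).$$
Apply this to the set $U_j$ of cells of level $j$ with $R(I)>(4C_1+1)(b(I)+x)$. We obtain
$$\#U_j\le C_1\Big(\sum_{I\in\mathcal T_{s,j}}r_I+(j-2x)_++e^{-x}\Gamma_{s,j}\Big),$$
which also holds if $U_j$ is empty. Multiply by $V_{s,j}\le2^{-j}$ and sum over $j$. The cells of $\bigcup_jU_j$ have total volume at most $Ce^{-x}$.

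Now let $x\ge1$ be any integer. Use this bound in each forest with $x+\lceil L_s\rceil$ in place of $x$, and recall that $\sum e^{-L_s}\le1$. Apart from *exceptional* cells of total volume at most $Ce^{-x}$, all cells of all forests satisfy
$$R(I)\le C\,(b(I)+L_s+x),\qquad I\in\mathcal T_s.\tag{3.11}$$

**From cells to windows.** Dilate each exceptional cell about its centre by the factor $34d^2$, and let $\Omega$ be the union. Then $|\Omega|\le Ce^{-x}$.

Let $B=z+hS$ meet $D\setminus\Omega$. We may assume $\ell(S)<\infty$. Then $B\subset[-1,2]^d$. Choose $s$ by (2.1), so that $P_s\subset2dS$ and $S\subset2dP_s$. The set $\frac h{2d}P_s$ has diameter at most one. Hence some level of $\mathcal T_s$ consists of translates of $uP_s$ with
$$\frac h{8d}<u\le\frac h{4d}.$$

Let $I$ be a cell of this level meeting $B$. Then $I\subset B+2u\bar P_s\subset2B$. So there are at most $(16d)^d$ such cells, and the sum of their $b(I)$ is at most $b_f(B)$.

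Moreover $B\subset I+4dhP_s$ and $4dh<32d^2u$. Thus $B$ lies in the $34d^2$-fold dilate of $I$, and $I$ cannot be exceptional. Summing (3.11) over these cells and using (2.1),
$$\mathbf E\|\hat f-f\|_B^2\le C\big(b_f(B)+(1+H)\,\ell(B)+x\big).$$
Finally, increase $x$ by a constant so that $|\Omega|\le e^{-x}$, and return to the noise level $\varepsilon$. □

### 3.3. Proof of the corollaries

*Corollary 1.* For the estimator of Theorem 2, the integrand in Definition 3 exceeds $C(1+H+x)$ on a set of measure at most $e^{-x}$. Integration over $x$ gives the upper bound.

Conversely, suppose that $\{\ell\le x\}$ contains $N\ge N_0$ shapes with pairwise $\Delta>2$. For these shapes the integrand is at least $\rho_f/(2x)$. Under either alternative of Theorem 1, $\int_D\rho_f\ge c\ln N$. Hence $\mathcal R_\varepsilon\ge c\,x^{-1}\ln N$. Values $N<N_0$ contribute at most $\ln N_0$ to $H$. □

*Corollary 2.* Put $\ell(S)=\ln(e+\ln\kappa(S))$ for axis-parallel boxes, and $\ell(S)=1+\ln\kappa(S)$ for all other shapes. By Example 2 and Lemma 1(3), $H(\ell)\le C$. Take the estimator of Theorem 2 and truncate it to $[-1,1]$.

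Windows with $|B|\le\varepsilon^2$ then have risk at most $4\varepsilon^2$. Any other window has $h\ge\varepsilon^{2/d}$ and $\operatorname{diam}S\le1/h$. Since $|S|=1$, the width of $S$ in every direction is at least $ch^{d-1}$. Hence $\kappa(S)\le C\varepsilon^{-2}$, and the three upper bounds follow.

For the lower bounds apply Theorem 1 to Examples 2 and 3 with $\bar\kappa=\varepsilon^{-1/(2d)}$. The resulting function satisfies $\|f\|_\infty\le C\sqrt\varepsilon\le1$. □

### 3.4. Proof of Theorem 3

By Vitali's covering theorem, $D$ contains finitely many disjoint sets $z_i+h_i(2S_1\cup2S_2)$, of diameter at most one and of total volume at least $1/2$. Put $B_{ij}=z_i+h_iS_j$ and $O_i=B_{i1}\cap B_{i2}$. The double $2O_i$ of $O_i$ about $z_i$ equals $2B_{i1}\cap2B_{i2}$. Define $a_i$ by $a_i^2|2O_i|=\varepsilon^2$.

Let $\xi_i\in\{0,1\}$ be independent and uniform. Put $f=a_i$ on $2B_{i2}\setminus2O_i$, $f=a_i\xi_i$ on $2O_i$, and $f=0$ elsewhere. Then $f$ is constant on the double of $B_i=B_{i,1+\xi_i}$.

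Changing $\xi_i$ changes $f$ by $\varepsilon$ in $L_2$, so the two laws of $X$ are at total variation distance less than $1/2$. Averaged over the prior,
$$\mathbf E\int_{O_i}|\tilde f-f|^p\ge c(p)\,a_i^p|O_i|=c(p,d)\,\varepsilon^p|O_i|^{1-p/2}.$$
By Lemma 1(2), $|O_i|\le d\,h_i^d/\Delta(S_1,S_2)$. So the ratio in the theorem, evaluated at $B_i$, has mean at least $c(p,d)\Delta^{p/2-1}$. The windows $B_i$ are disjoint and have total volume at least $2^{-d-2}$. Summing over $i$ and choosing a suitable $\xi$ completes the proof. □

## 4. Possible developments

The proof of Theorem 1 uses the $L_2$ form of the bias, since erased cells cut through active windows. It does not settle whether the iterated logarithm for axis-parallel boxes persists when the oracle must approximate $f$ uniformly on its window. Theorem 2 applies to that weaker oracle as well.

We have not determined the exact price for $p\ne2$, nor the best constants. The estimator of Section 2.4 is a countable mixture, and no efficient algorithm for it is claimed.
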